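# Error Floors and Exact Prediction of Sampled Flows in Autonomous Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network with three neurons can be tuned to predict the logistic map as accurately as desired, and six neurons suffice for the Hénon map. We prove that no fixed number of neurons does this for the Lorenz flow, at any sampling step. With $d_r$ neurons, the worst-case error over the first $\lfloor d_r/3\rfloor+1$ steps on the Lorenz attractor exceeds a positive constant that is independent of all weights. More generally, consider any model built from arithmetic, exponentials, logarithms and comparisons. Apart from isolated starting times, it needs at least $3n$ parameters to fit $n$ consecutive samples of a dense Lorenz trajectory to arbitrary accuracy. For other polynomial flows the infimum of the reservoir's error can be zero, but it is never attained. This follows from a bound on iterates: along any analytic curve of reservoir states, at most $2md_r$ iterates have a nonconstant polynomial observable satisfying an autonomous algebraic differential equation of order at most $m$. All three counts are sharp.

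> A reservoir computer learns a rule that advances a system by one time step. For some chaotic systems a handful of neurons can learn this rule to any precision, provided that the weights are chosen well. We show that the Lorenz flow is not among them. Its equations are short, but its samples obey no exact law of the kind that a standard neural network can express or approach. Every network size therefore has an error that no choice of weights removes. We also show that no tanh reservoir reproduces a sampled polynomial flow exactly, even when the signal is a sine wave.

## I. Introduction

Echo state networks approximate broad classes of systems when their size is allowed to grow (Grigoryeva and Ortega, 2018; Hart et al., 2020). At fixed size, a reservoir that embeds the driving system predicts it exactly if an arbitrary nonlinear readout is permitted (see Bizyaeva et al., 2026). A linear reservoir with a linear readout is exact only for signals with a finite-dimensional linear realization (Saqib and Padoan, 2026). These results do not determine what a tanh reservoir of fixed size can achieve with a linear readout.

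Jooma Abbajee et al. (2026) bound the multistep errors and periodic-point residuals of such a reservoir in terms of a measured effective error $\varepsilon_n$. Their measurements separate maps from flows. The worst one-step error is about $10^{-8}$ for the logistic and Hénon maps, with 30 and 50 neurons, but $4.6\times10^{-2}$ for the sampled Lorenz system, with 100 neurons.

We ask whether there is an obstruction for flows that tuning cannot remove. First, can $\varepsilon_n$ be made arbitrarily small for the Lorenz flow without adding neurons? Second, does the answer change if the weights may be tailored to a single forecast? Third, is there any polynomial flow for which $\varepsilon_n$ vanishes along a nonstationary trajectory for every $n$?

All three answers are negative. Lorenz samples satisfy no nontrivial relation definable from the exponential function, so fitting $3n$ numbers to arbitrary accuracy requires $3n$ parameters (Theorem 7). This gives a lower bound on $\varepsilon_n$ that is uniform over all weights as soon as $3n>d_r$ (Theorem 8). For general flows, we bound the number of reservoir iterates that can satisfy differential equations of a given order (Theorem 10), which rules out exact prediction (Corollary 11). Section IV shows that the counts are sharp.

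The closest earlier results are the following. Yarotsky (2021) showed that fixed-size networks with standard activations cannot approximate every continuous function, which does not decide the question for a prescribed dynamical system. Bianconi (1997) combined the theorems of Ax (1971) and Wilkie (1996) to prove nondefinability, and Jaoui and Kirby (2025) treat definable relations among solutions of differential equations, including the Bessel and pendulum equations. We follow that strategy. The new step is to prove the required independence for arbitrarily many time shifts of one chaotic trajectory.

For iteration in one variable, the existence of a common differential equation for all iterates is settled for rational and entire maps by Ritt (1926), Boshernitzan and Rubel (1986) and Bergweiler (1995); see Aschenbrenner and Bergweiler (2015). Theorem 10 is a sharp quantitative counterpart for tanh networks in any dimension. Its proof deforms the module of exponential differentials of Kirby (2010) by an indeterminate that counts time steps. We are not aware of an earlier use of this deformation.

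## II. Reservoir Computing Model

We use the architecture and notation of Jooma Abbajee et al. (2026). For inputs in $\mathbb R^{d_x}$ and $d_r$ neurons, the driven and autonomous updates are
$$
F(r,x)=\tanh(W_{\rm res}r+W_{\rm in}x+b),\qquad G(r)=F(r,W_{\rm out}r). \tag{1}
$$
All weights are arbitrary real numbers. No symmetry, norm bound, echo state property or training rule is assumed.

**Definition 1 (Predictions and errors).** A *pair* consists of a state $x$ of the target map $f$ and any $r\in[-1,1]^{d_r}$. Its predictions are $\hat x_0=x$ and $\hat x_k=W_{\rm out}G^{k-1}(r)$ for leads $k\ge1$. The prediction error of a pair and the effective error of a set $\mathcal P$ of pairs are
$$
E_k=\|\hat x_k-f^k(x)\|,\qquad \varepsilon_n(\mathcal P)=\sup_{\mathcal P}\max_{0\le k<n}\|\hat x_{k+1}-f(\hat x_k)\|.
$$

Since $r$ is unrestricted, our lower bounds cover every warm-up procedure. If the true and predicted orbits remain in a set on which $f$ is $L$-Lipschitz, the accumulation bound of Jooma Abbajee et al. (2026) gives
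$$
E_k\le(1+L+\dots+L^{k-1})\,\varepsilon_n(\mathcal P),\qquad k\le n. \tag{2}
$$

## III. Theoretical Framework

### A. Setup and Standing Assumptions

Fix a sampling step $h>0$. In Sections III C and III D, $f$ is the exact time-$h$ map of the Lorenz system
$$
\dot x=10(y-x),\qquad \dot y=28x-y-xz,\qquad \dot z=xy-\tfrac83z. \tag{3}
$$
This map is analytic on $\mathbb R^3$. Throughout, analytic means real-analytic. We use five published results.

- **(F1) Attractor.** System (3) has a compact attractor $\Lambda$ with a dense trajectory $\gamma:\mathbb R\to\Lambda$. It contains a hyperbolic periodic orbit with a transverse homoclinic orbit (Tucker, 2002; Arroyo and Pujals, 2007).

- **(F2) Definable sets.** A set or map is *definable* if it is described by a first-order formula in $+,\cdot,<,\exp$ and real constants. Every definable set is a coordinate projection of a set $\{u:P(u,e^u)=0\}$, where $P$ is a real polynomial and $e^u$ is taken coordinatewise (Wilkie, 1996). Definable maps and closure do not increase dimension, and a definable set has interior exactly when it has full dimension (van den Dries, 1998). A Hausdorff limit of compact sets of dimension at most $p$, taken from one definable family, is definable and has dimension at most $p$ (van den Dries, 2005).

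- **(F3) Analytic selection.** Allow formulas to contain, in addition, analytic functions restricted to compact intervals. The resulting structure is o-minimal and has analytic cell decomposition (van den Dries and Miller, 1994). Hence a system of such equations in $(s,u)$ that is solvable for infinitely many $s\in\mathbb R$ has an analytic solution $u(s)$ on some open interval. The finite members of a family defined by one such formula have bounded cardinality.

- **(F4) Logarithmic differentials.** Let $M\subset\mathbb F$ be fields of characteristic zero, and let $\theta_1,\dots,\theta_l\in M$ be linearly independent over $\mathbb Q$. If $\sum_i\theta_i\,\mathrm dg_i/g_i+\mathrm dv=0$ in the Kähler differentials of $\mathbb F$ over $M$, then $v$ and all $g_i$ are algebraic over $M$ (Ax, 1971; Rosenlicht, 1976, Proposition 4).

- **(F5) Bessel functions.** If $\nu-\frac12\notin\mathbb Z$ and $\kappa_0,\dots,\kappa_n$ are distinct positive numbers, the $3(n+1)$ functions $J_\nu(\kappa_j\zeta)$, $J'_\nu(\kappa_j\zeta)$, $Y_\nu(\kappa_j\zeta)$ are algebraically independent over $\mathbb C(\zeta)$ (Siegel, 1929; Kolchin, 1968).

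The segment of $n$ samples following time $s$ is
$$
\Phi_n(s)=\big(\gamma(s+h),\dots,\gamma(s+nh)\big)=\big(\varphi_1(s),\dots,\varphi_{3n}(s)\big).
$$

### B. Differential Forms along a Curve

Let $\mathbb F$ be the field of fractions of the analytic functions on an open interval $I$, with derivative $g\mapsto g'$. Let $\Omega$ be its space of Kähler differentials over $\mathbb R$. The differential $\mathrm d$ records only algebraic identities: functions are algebraically independent exactly when their differentials are linearly independent over $\mathbb F$.

For a subfield $M\supset\mathbb R$, let $\Omega_M$ be the $\mathbb F$-span of $\mathrm dM$. Its dimension is the transcendence degree of $M$, and $\Omega/\Omega_M$ is the space of differentials over $M$. We call $M$ *differential* if $M'\subset M$. The Lie derivative is the additive map $\nabla:\Omega\to\Omega$ given by $\nabla(a\,\mathrm dg)=a'\mathrm dg+a\,\mathrm d(g')$.

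Fix analytic functions $v_1,\dots,v_q$ that are linearly independent over $\mathbb Q$ modulo constants. Any finite list of analytic functions can be written as integer combinations of such functions plus constants. Put
$$
\alpha_j=\mathrm dv_j,\qquad \beta_j=\frac{\mathrm d(e^{v_j})}{e^{v_j}},\qquad \omega_j=\beta_j-\alpha_j,\qquad \mathcal W=\operatorname{span}_{\mathbb F}\{\omega_1,\dots,\omega_q\}.
$$
For $c\in\mathbb F^q$ write $\omega_c=\sum_jc_j\omega_j$, and likewise $\alpha_c$ and $\beta_c$. The next lemma is the argument of Ax (1971) in the form that we need.

**Lemma 2 (Constant relations).** *Let $M$ be a differential subfield and $C=\{c\in\mathbb F^q:\omega_c\in\Omega_M\}$.*

*(i) The space $C$ has a basis in $\mathbb R^q$. For $c\in C\cap\mathbb R^q$ we have $\nabla\omega_c=0$, and $\alpha_c,\beta_c$ are combinations of elements of $\mathrm dM$ with coefficients algebraic over $M$. In particular, $\alpha_c,\beta_c\in\Omega_M$ for all $c\in C$.*

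*(ii) The forms $\omega_1,\dots,\omega_q$ are linearly independent over $\mathbb F$.*

*Proof.* Since $\nabla(\mathrm dg/g)=\mathrm d(g'/g)$, we have $\nabla\omega_j=0$ and $\nabla\omega_c=\omega_{c'}$. Also $\nabla\Omega_M\subset\Omega_M$, so $C$ is closed under differentiation. The derivative of a vector in the reduced echelon basis of $C$ lies in $C$ and vanishes in every pivot position. It is therefore zero, and the basis is constant.

For $c\in C\cap\mathbb R^q$, write $c=\sum_i\theta_ic^{(i)}$ with $c^{(i)}\in\mathbb Z^q$ and with real $\theta_i$ independent over $\mathbb Q$. Setting $g_i=\exp(c^{(i)}\cdot v)$ gives
$$
\beta_c=\sum_i\theta_i\frac{\mathrm dg_i}{g_i},\qquad \alpha_c=\mathrm d(c\cdot v).
$$
By (F4), the $g_i$ and $c\cdot v$ are algebraic over $M$. Applying $\mathrm d$ to their minimal equations proves (i).

For $M=\mathbb R$, the $g_i$ are constant, so every $c^{(i)}$ vanishes. Thus $C=0$, which is (ii). ∎

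### C. Independence of the Lorenz Samples

**Lemma 3 (Zero sets).** *An analytic function on $\mathbb R^3$ that vanishes along $\gamma$ vanishes identically.*

*Proof.* The function vanishes on $\Lambda$. Being an attractor, $\Lambda$ contains the unstable manifold of the periodic orbit in (F1). By the inclination lemma, a two-dimensional disk in this manifold is a $C^1$ limit of other disks in it that are disjoint from the first. On any line crossing the interior of the limiting disk transversally, the zeros of the function thus have an accumulation point. The function vanishes on all these lines, and they cover an open set. ∎

Let $\partial$ be the derivation of $R_n=\mathbb R[x_j,y_j,z_j:1\le j\le n]$ defined by $n$ uncoupled copies of (3). The case $n=1$ of the next lemma is contained in Llibre and Zhang (2002).

**Lemma 4 (No invariant hypersurface).** *If $0\ne p\in R_n$ divides $\partial p$, then $p$ is constant.*

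*Proof.* Write $\partial p=\chi p$, so that $\deg\chi\le1$. We first show that the linear part $\chi_1$ of $\chi$ vanishes.

The quadratic part of $\partial$ is $\partial_2=\sum_jx_j(y_j\partial_{z_j}-z_j\partial_{y_j})$. The top homogeneous part $p_*$ of $p$ satisfies $\partial_2p_*=\chi_1p_*$. In the variables $x_j$, $w_j=y_j+iz_j$ and $\bar w_j$, the operator $\partial_2$ multiplies the monomial $x^aw^k\bar w^l$ by $i\sum_j(k_j-l_j)x_j$. It does not raise the degree in $(w,\bar w)$, so $\chi_1$ depends only on $x$. Comparing coefficients of a monomial $w^k\bar w^l$ that occurs in $p_*$ gives $\chi_1=i\sum_j(k_j-l_j)x_j$. Since $\chi_1$ is real, it is zero.

Thus $\chi$ is constant. Single out one copy and write $p=\sum_kp_kq_k$, with the $p_k$ in the variables of that copy and the $q_k$ linearly independent polynomials in the others. The identity
$$
\sum_k(\partial p_k)q_k=\sum_kp_k(\chi-\partial)q_k
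$$
shows that the span of the $p_k$ is invariant under $\partial$.

Suppose that some $p_k$ is nonconstant. An eigenvector of $\partial$ on this span modulo constants gives a nonconstant complex polynomial $g$ with $g(0)=0$ and $\partial g=\mu g+c$. The origin is an equilibrium, so $c=0$. Then $|g(\gamma(s))|^2$ is a multiple of $e^{2s\operatorname{Re}\mu}$ and is bounded on $\mathbb R$, hence constant. By Lemma 3 the polynomial $g\bar g$ is constant, a contradiction. So $p$ depends on none of the copies. ∎

The next proof uses the reduction of the variational equation along the $z$-axis to Bessel's equation, which appears in work on the nonintegrability of (3) (Huang et al., 2018).

**Lemma 5 (Algebraic independence).** *For every $n$, the functions $\varphi_1,\dots,\varphi_{3n}$ are algebraically independent over $\mathbb R$.*

*Proof.* Let $\tau_n$ be their transcendence degree, with $\tau_0=0$. By Lemma 3, it equals the transcendence degree of the coordinates of $f,f^2,\dots,f^n$ as functions on $\mathbb R^3$. We first show that $\tau_n\ge2n$.

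The $z$-axis is invariant. The first two coordinates of $f^j(\epsilon,0,z)$ are therefore $\epsilon\xi(jh)+O(\epsilon^2)$ and $\epsilon\eta(jh)+O(\epsilon^2)$, where
$$
\ddot\xi+11\dot\xi+10\big(ze^{-8t/3}-27\big)\xi=0,\qquad \eta=\xi+\dot\xi/10,\qquad (\xi,\eta)(0)=(1,0).
$$
The lowest homogeneous part of a polynomial relation among these $2n$ coordinates would be a relation among $\xi(jh)$ and $\eta(jh)$, $1\le j\le n$, as functions of $z$.

For $z>0$ put $\zeta=\frac34\sqrt{10z}$. Substitution gives
$$
\xi(t)=e^{-11t/2}Z\big(\zeta e^{-4t/3}\big),\qquad Z=a_1J_\nu+a_2Y_\nu,\qquad \nu=\tfrac38\sqrt{1201}\notin\mathbb Q.
$$
The Wronskian of $J_\nu$ and $Y_\nu$ at $\zeta$ is $2/(\pi\zeta)$. The initial conditions therefore determine $(a_1,a_2)\ne(0,0)$ in the field $B=\mathbb C(\zeta,J_\nu(\zeta),J'_\nu(\zeta),Y_\nu(\zeta))$. With $\kappa_j=e^{-4jh/3}$, the pair $\xi(jh),\eta(jh)$ generates the same field over $B$ as $Z(\kappa_j\zeta),Z'(\kappa_j\zeta)$.

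Let $\widetilde Z=Y_\nu$ if $a_1\ne0$, and $\widetilde Z=J_\nu$ otherwise. By the Wronskian identity, the values of $Z,Z',\widetilde Z$ at $\kappa_j\zeta$ generate the same field over $B$ as the values of $J_\nu,J'_\nu,Y_\nu$ there. By (F5) with $\kappa_0=1$, these $3n$ functions are algebraically independent over $B$. Hence $\tau_n\ge2n$.

The increment $\tau_{n+1}-\tau_n$ is the transcendence degree of one sample over the preceding $n$ samples. Time translation preserves algebraic relations, so the increments are nonincreasing. Since $\tau_n\ge2n$ for all $n$, every increment is at least $2$.

If $n$ were the first index with $\tau_n<3n$, we would thus have $\tau_n=3n-1$. The ideal of relations in $R_n$ would be a prime of height one, hence generated by a nonconstant polynomial $p$. The derivative of a relation is a relation, so $p$ would divide $\partial p$. This contradicts Lemma 4. ∎

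We now exclude relations involving exponentials, by a reduction to invariant hypersurfaces in the manner of Prelle and Singer (1983).

**Lemma 6 (Exponential independence).** *For any interval $I$ and any $v_1,\dots,v_q$ as in Section III B, the forms $\mathrm d\varphi_1,\dots,\mathrm d\varphi_{3n},\omega_1,\dots,\omega_q$ are linearly independent over $\mathbb F$.*

*Proof.* By Lemma 5 and analyticity, $M=\mathbb R(\varphi_1,\dots,\varphi_{3n})$ is the fraction field of $R_n$, with derivative $\partial$. In view of Lemma 2(ii), we must show that $\Omega_M\cap\mathcal W=0$.

Otherwise Lemma 2(i) gives a nonzero form $\omega=\sum_ia_i\,\mathrm d\varphi_i$ with $\nabla\omega=0$ and all $a_i$ algebraic over $M$. If $H$ is the Jacobian matrix of the $n$ copies of (3), then $\nabla\omega=0$ reads $a'=-H^{\mathsf T}a$. Introduce indeterminates $\xi=(\xi_1,\dots,\xi_{3n})$ and extend $\partial$ by $\partial\xi=H\xi$. Then $\partial(a\cdot\xi)=0$.

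The derivation extends uniquely to a finite Galois extension of $M$ containing the $a_i$, and so commutes with its automorphisms. The product of the conjugates of $a\cdot\xi$ is thus a nonzero element of $M[\xi]$ that is annihilated by $\partial$ and is homogeneous of positive degree in $\xi$. Write it in lowest terms as $P/Q$, with $P\in R_n[\xi]$ and $Q\in R_n$. From $Q\,\partial P=P\,\partial Q$ it follows that $Q$ divides $\partial Q$. By Lemma 4, $Q$ is constant, so $\partial P=0$.

The lowest homogeneous part of $P$ has positive degree and is annihilated by the linear part of $\partial$. This linear part consists of $2n$ copies of the linearization of (3) at the origin. It is diagonalizable, with eigenvalues
$$
-\tfrac83,\qquad \tfrac12\big(-11+\sqrt{1201}\big),\qquad \tfrac12\big(-11-\sqrt{1201}\big).
$$
Some nonempty sum of these numbers, with repetitions allowed, must therefore vanish. Irrationality forces the last two to occur equally often, and then the sum is negative. This is a contradiction. ∎

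### D. Parameter Counts and the Error Floor

**Theorem 7 (Incompressibility of Lorenz Samples).** *Let $h>0$ and $n\ge1$.*

*(i) If $A\subset\mathbb R^{3n}$ is definable and has empty interior, then each compact interval contains only finitely many $s$ with $\Phi_n(s)\in A$.*

*(ii) If $\Psi$ is a definable map from a subset of $\mathbb R^p$ to $\mathbb R^{3n}$ and $p<3n$, then*
$$
\inf_\theta\|\Psi(\theta)-\Phi_n(s)\|>0
$$
*for all $s$ outside a discrete set.*

*(iii) If $d_r^2+5d_r<3n$, then for all $s$ outside a discrete set, reservoirs with $d_r$ neurons cannot reproduce $\Phi_n(s)$ to arbitrary accuracy, even when all weights and the initial state are chosen for this one segment.*

*Proof.* (i) By (F2), $A$ is the projection of a set $\{u:P(u,e^u)=0\}$ onto its first $3n$ coordinates. If the assertion fails, (F3) gives an analytic curve $u(s)$ in this set with $u_i=\varphi_i$ for $i\le3n$. Choose $v_1,\dots,v_q$ as in Section III B so that each $u_i$ is an integer combination of them plus a constant.

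Let $V\subset\mathbb R^q\times(\mathbb R\setminus\{0\})^q$, with coordinates $(v,g)$, be the Zariski closure of the curve $(v(s),e^{v(s)})$. It is irreducible, and its function field is $\mathbb R(v,e^v)\subset\mathbb F$. Along the curve, $u$ is an affine function of $v$, and each $e^{u_i}$ is a constant times a monomial in $g$. The equation $P=0$ thus becomes a Laurent polynomial identity, which holds on all of $V$. Consequently every point of $V$ with $g=e^v$ yields a point $(u_1,\dots,u_{3n})$ of $A$.

By Lemma 6, the forms $\mathrm du_1,\dots,\mathrm du_{3n}$ and $\mathrm dg_j/g_j-\mathrm dv_j$ are independent on a nonempty Zariski-open set of nonsingular points of $V$. The curve meets this set, say at $s_0$. Near that point $V$ is a real manifold, and
$$
(v,g)\longmapsto\big(u_1,\dots,u_{3n},\ \ln g_1-v_1,\dots,\ln g_q-v_q\big)
$$
is a submersion. Its image contains a neighborhood of $(\Phi_n(s_0),0)$. Setting the last $q$ coordinates to zero shows that $A$ contains a neighborhood of $\Phi_n(s_0)$, a contradiction.

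(ii) The closure of the image of $\Psi$ is definable and has dimension at most $p$. Apply (i) to it.

(iii) The first $n$ predictions are definable functions of $W_{\rm res}+W_{\rm in}W_{\rm out}$, $b$, $W_{\rm out}$ and $r$. These comprise $d_r^2+d_r+3d_r+d_r$ real numbers. ∎

When one set of weights must serve the whole attractor, far fewer leads are needed.

**Theorem 8 (Error Floor for the Lorenz Flow).** *Let $3n>d_r$. There is $\varepsilon_*>0$, depending only on $h$, $n$ and $d_r$, such that*
$$
\sup_{\mathcal P}\max_{1\le k\le n}E_k\ge\varepsilon_*\qquad\text{and}\qquad\varepsilon_n(\mathcal P)\ge\varepsilon_*
$$
*for every choice of weights and every set $\mathcal P$ of pairs whose states form a dense subset of $\Lambda$.*

*Proof.* Suppose that the first quantity tends to zero along a sequence of reservoirs and sets of pairs. Fix a closed ball in $\mathbb R^{3n}$ containing a neighborhood of $\Lambda^n$. For the $j$th reservoir, let $A_j$ be the intersection of this ball with the closure of the image of $r\mapsto(\hat x_1,\dots,\hat x_n)$.

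The $A_j$ are compact, belong to one definable family, and have dimension at most $d_r$. By density and continuity, $\operatorname{dist}(\Phi_n(s),A_j)\to0$ for every $s$. A subsequence of the $A_j$ converges in the Hausdorff metric, and the limit contains the whole curve $\Phi_n$. By (F2), the limit is definable and has dimension at most $d_r<3n$. This contradicts Theorem 7(i).

If instead $\varepsilon_n(\mathcal P)$ tended to zero, induction on the lead in (2) would keep the predictions in a fixed neighborhood of $\Lambda$ and make the first quantity tend to zero. ∎

*Remark (Other architectures).* The proof uses only definability and the dimension of the state. Theorem 8 therefore holds for any fixed leaky, gated or deep recurrent architecture with a $d_r$-dimensional state and with tanh, logistic, ReLU, softplus or softmax operations.

### E. Exact Prediction of General Flows

An error floor need not exist for other flows (Section IV A). Exact prediction is nevertheless impossible, and here the form of (1) matters.

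We say that an analytic function $g$ has *order at most $m$* if $P(g,g',\dots,g^{(m)})=0$ for some nonzero real polynomial $P$. Equivalently, $\mathbb R(g,g',g'',\dots)$ has transcendence degree at most $m$. Every polynomial observable of a polynomial flow in $\mathbb R^m$ has this property.

Return to the setting of Section III B and let $\lambda$ be an indeterminate. Define
$$
\mathcal X=\big(\mathbb F(\lambda)\otimes_{\mathbb F}\Omega\big)\big/\operatorname{span}_{\mathbb F(\lambda)}\{\beta_j-\lambda\alpha_j:1\le j\le q\}.
$$
Let $\pi:\Omega\to\mathcal X$ be the natural map and put $Dg=\pi(\mathrm dg)$. The derivation $D$ obeys the usual chain rule for rational functions. If $u$ is an integer combination of the $v_j$ plus a constant, then $De^u=\lambda e^uDu$, and hence
$$
D\tanh u=\lambda\,(1-\tanh^2u)\,Du. \tag{4}
$$
Each reservoir update therefore contributes one factor of $\lambda$.

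Let $\mathcal O\subset\mathbb F(\lambda)$ be the ring of rational functions without a pole at $0$. A finitely generated $\mathcal O$-submodule $\mathcal L$ of $\mathcal X$ is free, and any lift of a basis of $\mathcal L/\lambda\mathcal L$ is a basis of $\mathcal L$. Dimensions below are over $\mathbb F$.

**Lemma 9 (Specialization and division).**

*(i) Forms that are independent modulo $\mathcal W$ have images under $\pi$ that are independent over $\mathbb F(\lambda)$. In particular, $Dg\ne0$ for nonconstant $g$.*

*(ii) If $M$ is a differential subfield of finite transcendence degree and $X=\pi(\Omega_M)$, then*
$$
\mathcal OX\cap\mathbb F[\lambda^{-1}]X=X.
$$

*Proof.* (i) By Lemma 2(ii), the given forms together with the $\beta_j-\lambda\alpha_j$ are independent at $\lambda=1$. A minor that is nonzero at $\lambda=1$ is a nonzero polynomial, so they are independent over $\mathbb F(\lambda)$. For the last assertion, the linear functional $\mathrm dg\mapsto g'$ annihilates $\mathcal W$, so $g'\ne0$ implies $\mathrm dg\notin\mathcal W$.

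(ii) With $C$ as in Lemma 2, let $A=\{\pi\alpha_c:c\in C\}$. Since $\pi\beta_c=\lambda\pi\alpha_c$, that lemma gives $A\subset X$ and $\lambda A\subset X$. Moreover, $\pi(\Omega_M\cap\mathcal W)=(\lambda-1)A$. If $\rho$ is the codimension of $\Omega_M\cap\mathcal W$ in $\Omega_M$, it follows that
$$
\dim X\le\dim A+\rho.
$$
By (i), $\mathcal OX$ has rank at least $\rho$. The surjection $X\to\mathcal OX/\lambda\mathcal OX$ therefore has a kernel of dimension at most $\dim X-\rho\le\dim A$. This kernel contains $\lambda A$, so
$$
X\cap\lambda\mathcal OX=\lambda A\subset\lambda X. \tag{5}
$$
Now suppose that $\xi_0+\lambda^{-1}\xi_1+\dots+\lambda^{-k}\xi_k\in\mathcal OX$, with all $\xi_i\in X$ and $k\ge1$. Multiplying by $\lambda^k$ shows that $\xi_k\in\lambda\mathcal OX$. By (5), $\lambda^{-1}\xi_k\in X$, so the last term can be absorbed into the preceding one. Induction on $k$ proves (ii). ∎

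**Theorem 10 (Differential Order of Reservoir Iterates).** *Let $r:I\to\mathbb R^{d_r}$ be any analytic curve and let $m\ge1$. There are at most $2md_r$ integers $k\ge0$ for which some polynomial in the coordinates of $G^k(r(s))$ is nonconstant and has order at most $m$.*

*Proof.* Let $S$ be a finite set of such integers, with corresponding functions $g_k$. Choose the $v_j$ so that (4) applies to every argument of $\tanh$ up to step $\max S$. By (4) and Lemma 9(i),
$$
Dg_k=\lambda^ke_k,\qquad 0\ne e_k\in\operatorname{span}_{\mathbb F}\{Dr_1,\dots,Dr_{d_r}\},
$$
where the $r_i$ are the coordinates of $r$. Let $U$ be the $\mathbb F$-span of $\{e_k:k\in S\}$. We prove $|S|\le2m\dim U$ by induction on $\dim U$. If $U=0$, then $S$ is empty.

Otherwise let $\mathcal L=\mathcal OU$, of rank $w\ge1$. Write $\bar e_k$ for the image of $e_k$ in $\mathcal L/\lambda\mathcal L$, and put $S_0=\{k\in S:\bar e_k\ne0\}$. The remaining $e_k$ lie in the kernel of the surjection $U\to\mathcal L/\lambda\mathcal L$, which has dimension $\dim U-w$. By induction, it suffices to show that $|S_0|\le2mw$.

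*Earliest and latest bases.* For $k\in\mathbb Z$, let $V_{\le k}$ and $V_{\ge k}$ be the spans of the $\bar e_j$ with $j\le k$ and $j\ge k$, respectively. Select a basis of $\mathcal L/\lambda\mathcal L$ greedily from the $\bar e_j$ in increasing order, with indices $k_1^-,\dots,k_w^-$. Select another in decreasing order, with indices $k_1^+,\dots,k_w^+$. Since $V_{\le k}+V_{\ge k}$ is the whole space,
$$
\dim(V_{\le k}\cap V_{\ge k})=\#\{i:k_i^-\le k\}-\#\{i:k_i^+<k\}.
$$
The left side is at least $1$ for $k\in S_0$. Summing over all $k$ gives
$$
|S_0|\le\sum_{i=1}^w\big(k_i^++1-k_i^-\big). \tag{6}
$$

*Comparison with the order.* Let $M$ be generated by the functions $g_{k_i^\pm}$ and all their derivatives, and let $X=\pi(\Omega_M)$. There are at most $2w$ of these functions, so $\dim X\le2mw$. Put
$$
\mathcal L^\pm=\sum_i\mathcal O\,Dg_{k_i^\pm},\qquad \mathcal N=\mathcal L^-+\mathcal L^+\subset\mathcal L\cap\mathcal OX.
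$$
Both $(e_{k_i^-})_i$ and $(e_{k_i^+})_i$ are bases of $\mathcal L$. Hence $\dim\mathcal L/\mathcal L^-=\sum_ik_i^-$ and $\dim\mathcal L/\lambda\mathcal L^+=\sum_i(k_i^++1)$. Since $\mathcal N\supset\mathcal L^-$, inequality (6) yields
$$
\dim\mathcal N/\lambda\mathcal L^+\ge|S_0|.
$$
Every element of $\mathcal N$ is a combination of the $Dg_{k_i^+}$ with coefficients in $\mathbb F(\lambda)=\mathbb F[\lambda^{-1}]\oplus\lambda\mathcal O$. It is therefore congruent modulo $\lambda\mathcal L^+$ to an element of $\mathcal N\cap\mathbb F[\lambda^{-1}]X$, and this element lies in $X$ by Lemma 9(ii). Thus $X\cap\mathcal N$ maps onto $\mathcal N/\lambda\mathcal L^+$, and $|S_0|\le\dim X\le2mw$. ∎

**Corollary 11 (No Exact Prediction of a Sampled Flow).** *Let $y:\mathbb R\to\mathbb R^{d_x}$ be analytic, with a nonconstant coordinate $y_i$ of order at most $m$. Fix any $2md_r+1$ distinct leads and a compact interval. Only finitely many $s$ in this interval admit a reservoir state $r$ with*
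$$
\big(W_{\rm out}G^{k-1}(r)\big)_i=y_i(s+kh)
$$
*at all the chosen leads $k$. Their number is bounded independently of the weights.*

*Proof.* Infinitely many such $s$ would give an analytic solution $r(s)$ by (F3). Each $y_i(s+kh)$ is nonconstant and has order at most $m$, contradicting Theorem 10. The uniform bound follows from (F3), with the weights as parameters. ∎

In particular, let $f$ be the time-$h$ map of a polynomial flow in $\mathbb R^m$, and let the states of $\mathcal P$ cover a nonstationary trajectory. Then $\varepsilon_n(\mathcal P)>0$ for $n>2md_r$. Nor can a driven reservoir have zero one-step error all along the trajectory, since its driven and autonomous runs would then coincide.

**Corollary 12 (Invariant Curves of the Reservoir).** *Let $r:\mathbb R\to\mathbb R^{d_r}$ be analytic with $G^p(r(s))=r(\mu s+a)$, where $p\ge1$ and $\mu\ne0$. Then every polynomial in the coordinates of $r$ is constant or satisfies no algebraic differential equation.*

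*Proof.* A solution of an algebraic differential equation has finite order, and affine changes of $s$ preserve the order. A nonconstant solution would therefore give observables of the same order at every step $k=0,p,2p,\dots$, contradicting Theorem 10. ∎

This covers invariant circles on which $G$ is analytically conjugate to a rotation, and the linearizing parametrizations of one-dimensional unstable manifolds of its periodic points.

## IV. Examples and Sharpness

### A. Polynomial Maps

The following construction is standard (see Pinkus, 1999). Let $f$ be a polynomial map of degree $p$ and take $d_r=\binom{d_x+p}{p}$. Choose points $w_i\in\mathbb R^{d_x}$ for which the matrix of monomials $(w_i^a)_{|a|\le p}$ is invertible. Choose a common bias $b_0$ at which $\tanh$ and its first $p$ derivatives are nonzero. Set $W_{\rm res}=0$ and let $W_{\rm in}$ have rows $\sigma w_i$.

The coefficient of $x^a$ in $\tanh(b_0+\sigma w_i\cdot x)$ is $c_a\sigma^{|a|}w_i^a$, with $c_a\ne0$ for $|a|\le p$. A readout of norm $O(\sigma^{-p})$ therefore matches $f$ through degree $p$, and the remainder is $O(\sigma)$ on compact sets. For driven pairs with states in a bounded set, $\varepsilon_n\to0$ as $\sigma\to0$, for every $n$.

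This uses three neurons for the logistic map and six for the Hénon map. It also applies to the harmonic oscillator, whose time-$h$ map is linear. For that flow the infimum of the error is zero, although Corollary 11 shows that it is not attained for large $n$.

### B. The Lorenz Thresholds

The condition $p<3n$ in Theorem 7(ii) is necessary, since $3n$ parameters can store the segment.

The condition $3n>d_r$ in Theorem 8 is also necessary when the initial state is free. Suppose that $3n\le d_r$. Take $W_{\rm in}=0$, $b=0$, and $W_{\rm res}$ diagonal with distinct entries in $(0,1)$. Let each output coordinate be $R$ times the sum of its own group of $n$ neurons.

For $R=1$, the derivative of $r\mapsto(\hat x_1,\dots,\hat x_n)$ at $0$ contains three invertible Vandermonde blocks. The image of this map thus contains a neighborhood of $0$. For large $R$ it contains $\Lambda^n$, so suitable initial states give $\varepsilon_n=0$ on all of $\Lambda$.

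### C. The Count of Low-Order Iterates

Let $g(s)=\tanh(s/2)$, and let $g_j$, $j\in\mathbb Z$, be its iterates near $0$. They satisfy
$$
g_0'=1,\qquad g_j'=\tfrac12(1-g_j^2)\,g_{j-1}'.
$$
The fields $\mathbb R(g_1,\dots,g_m)$ and $\mathbb R(g_{1-m},\dots,g_0)$ are therefore differential. Hence the $2m$ functions $g_{1-m},\dots,g_m$ have order at most $m$.

Take $W_{\rm res}=\frac12\mathrm{Id}$, $W_{\rm in}=0$ and $b=0$. Start neuron $i$, for $0\le i<d_r$, at $g_{1-m-2mi}(s)$. Its value is nonconstant and has order at most $m$ at each step $2mi\le k<2m(i+1)$. The bound $2md_r$ of Theorem 10 is thus attained for every $m$ and $d_r$.

## V. Discussion and Conclusions

At fixed reservoir size, the effective error behaves differently for polynomial maps and for the Lorenz flow. For the maps it can be made arbitrarily small. For the Lorenz flow it has a positive lower bound over all weights once the lead exceeds $d_r/3$, which is lead 34 for the 100-neuron reservoir of Jooma Abbajee et al. (2026). For every polynomial flow, exact prediction along a nonstationary trajectory fails within a number of leads proportional to $d_r$.

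The constant $\varepsilon_*$ comes from a compactness argument, so our results do not predict the numerical size of the gap reported by those authors. We also treat the exact flow, whereas their Runge–Kutta map is a polynomial of very high degree. The floor on $E_k$ persists, with $\varepsilon_*/2$ in place of $\varepsilon_*$, for any integrator whose first $n$ steps from $\Lambda$ are accurate to within $\varepsilon_*/2$. The sharpness examples use freely chosen initial states, and the last one uses a different neuron as the observable at different steps. The thresholds for synchronized states and a fixed readout may be smaller. Determining them, and finding the rate at which $\varepsilon_*$ decays with $d_r$, remain open.
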